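# Personalized PageRank Queries with an Inverse-Polynomial Decay Factor: An Almost-Linear Index for Independent Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liao, Li, Dai and Wang showed that one random spanning forest contains a personalized PageRank (PPR) sample for every source node. These samples are dependent, their algorithm may spend $\Theta(n/\alpha)$ steps per forest for decay factor $\alpha$, and their single source guarantee loses a factor equal to the target's degree. We remove all three limitations. Consider any weighted directed graph with $m$ edges, with $1/\alpha$ at most polynomial in $m$, in the real-arithmetic model. We build an index in $m^{1+o(1)}$ expected time. With high probability over its construction, the index returns independent, exactly distributed PPR samples from any source in $m^{o(1)}$ expected time each. A single source query with relative error $\epsilon$ above a threshold $\mu$ then takes $m^{o(1)}/(\epsilon^2\mu)$ expected time, which is almost optimal for constant $\epsilon$ and $\mu\ge1/n$. The same bound holds for single target queries, on average over the target.

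**KEYWORDS:** Personalized PageRank; Random Walk Sampling; Index

## 1 INTRODUCTION

An $\alpha$-random walk halts at each step with probability $\alpha$ and otherwise follows a random out-edge. The personalized PageRank $\pi(s,t)$ is the probability that such a walk from $s$ halts at $t$. Monte Carlo methods estimate it from independent walks at a cost of $1/\alpha$ steps each, which is slow for small $\alpha$.

Liao, Li, Dai and Wang [1] proposed replacing the walks by a random spanning forest. They proved that the root of $s$ has law $\pi(s,\cdot)$ (their Theorem 3.6), and that a forest can be drawn in expected time $\tau=\frac1\alpha\sum_u\pi(u,u)$ (Theorem 4.3 and Lemma 4.4). However, $\tau$ is at least $1/\alpha$ and can be $\Theta(n/\alpha)$. Moreover, the roots of different nodes are dependent. Their Theorem 5.3 works around the dependence on undirected graphs and obtains error $\epsilon d_t\pi(s,t)$, where $d_t$ is the degree of $t$.

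Other methods leave a similar gap. Directed Laplacian solvers [2, 3] depend only polylogarithmically on $\alpha$, but read the whole graph for each source. Recent local solvers [4, 5] avoid this on undirected graphs, but their error again scales with $d_t$. To our knowledge, no subquadratic algorithm was known for drawing one independent sample per node of a sparse graph with $\alpha=1/n$.

Our bounds are stated in the real-arithmetic model. For a failure probability $p_f$, they involve the overhead
$$\Delta=\exp\big(O(\sqrt{\log m\cdot\log\log\Lambda})\big)\cdot\log^{O(1)}\Lambda,\qquad \Lambda=\Theta\big(m/(\alpha p_f)\big).$$
This is $m^{o(1)}$ when $1/\alpha$ and $1/p_f$ are polynomially bounded. The contributions are as follows.

**A decomposition theorem.** An absorbing walk can be split into small cells, in which it lingers, and a remainder, on which its long-run kernel has low numerical rank (Theorem 3.2 and Lemma 3.3). Reversibility is not needed.

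**An index for independent samples.** On any weighted directed graph, we build an index in expected time $m\Delta$ that is valid with probability at least $1-p_f$. A valid index draws a fresh, exact sample of $\pi(s,\cdot)$ for any $s$ in expected time $\Delta$ (Theorem 4.2).

**Faster PPR queries.** A valid index answers single source queries in expected time $\Delta/(\epsilon^2\mu)$, with no degree factor in the error (Theorem 5.1). For a target $t$, the expected time is $\Delta\,(1+\sum_v\pi(v,t)/(\epsilon^2\mu))$ (Theorem 6.1).

The gain concerns repeated queries or many sources, since building the index costs more than one linear solve. The results are asymptotic, the constants are large, and we report no experiments.

## 2 PRELIMINARIES

Let $G$ be a weighted directed graph with $n$ nodes and $m$ edges, in which every node has an out-edge. Loops are allowed. If $P$ is the transition matrix, then $\pi=\alpha(I-(1-\alpha)P)^{-1}$. Real arithmetic, and drawing a uniform or Gaussian number, take unit time.

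**Definition 2.1.** (PPR queries) Let $\epsilon,\mu\in(0,1]$. An estimate is *accurate* if $|\hat\pi(s,t)-\pi(s,t)|\le\epsilon\max\{\pi(s,t),\mu\}$. A single source query asks for accurate estimates for one $s$ and all $t$. A single target query asks for them for one $t$ and all $s$. Only nonzero estimates are listed.

Our construction is recursive, so we need a more general object than an $\alpha$-random walk.

**Definition 2.2.** (Absorbing chain) A chain has states $S$, outcomes $O$, and nonnegative matrices $Q\in\mathbb R^{S\times S}$ and $H\in\mathbb R^{S\times O}$ such that every row of $[Q\ H]$ sums to 1. It is *$\gamma$-absorbing* if every row of $Q$ sums to at most $1-\gamma$. Its *outcome kernel* is $K=(I-Q)^{-1}H$. The *size* of a set of states is the number of positive entries of $[Q\ H]$ in those rows.

We discard zero columns of $H$, so $|S|$ and $|O|$ are at most the size of the chain. PPR is the case $Q=(1-\alpha)P$, $H=\alpha I$, $K=\pi$, with size $m+n$. We write $Q_C$ for the principal submatrix on $C$.

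We use the solver of Cohen et al. [2, Corollary 1.2], together with the reduction from diagonally dominant systems in [3], in the following form.

**Theorem 2.3** ([2, 3]). *Let $Q\ge0$ have at most $k$ rows, at most $k$ nonzero entries, and row sums at most $1-\gamma$. Given $b$ and $\eta\in(0,1/2)$, either of $(I-Q)^{-1}b$ and $(I-Q^\top)^{-1}b$ can be computed with entrywise error $\eta\|b\|_\infty$ in expected time $k\log^{O(1)}(k/(\gamma\eta))$.*

The error bound can be made certain by checking the residual and repeating.

**Parameters.** In Sections 3 and 4, $m$ is the size of the current chain and $m_0\ge m$ is the size of the top-level chain. Fix $\Lambda\ge\max\{m_0,1/\gamma\}$, larger than a sufficiently large absolute constant. Set
$$h=\lceil\log_2\Lambda\rceil,\qquad \log_2 r=\max\{30,\lceil\sqrt{\log_2m_0\cdot\log_2h}\,\rceil\},\qquad \ell=2\log_2r,$$
$$T=2^{-23}\ell^{-3},\qquad p=\frac{T^2}{16},\qquad B=40h^2,\qquad \delta=\frac1{6h},\qquad \lambda=\frac{p\delta}{256B}.$$
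All of $\ell$, $1/p$, $B$, $1/\delta$ and $1/\lambda$ are $h^{O(1)}$. A *cell* is a nonempty set of states of size at most $m/r$. A *family* is a collection of disjoint cells.

## 3 A DECOMPOSITION THEOREM

### 3.1 Walks with alarms

Fix $U\subseteq S$. In the *reference experiment*, one walker starts at each state of $U$ and is killed when it leaves $U$. Reaching an outcome counts as leaving. The expected visit counts are $\nu^\top=\mathbf 1^\top(I-Q_U)^{-1}$. They satisfy $\nu\ge1$ and $\sum_x\nu(x)\le\Lambda^2$.

A *clock* is a function $\theta:U\to(0,1]$. Before each step from $x$, the walker waits an exponential time of mean $\theta(x)$. *Alarms* ring at the times of an independent rate-1 Poisson process. Equivalently, the next event at $x$ is an alarm with probability $\theta(x)/(1+\theta(x))$, and a step otherwise. Alarms do not move the walker.

The expected number of alarms at $x$ in the reference experiment is $\omega(x)=\nu(x)\theta(x)$. All our clocks will satisfy
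$$\omega(x)\ge\lambda,\qquad \sum_x\omega(x)\le2\lambda\Lambda^2.\tag{1}$$

For $R\subseteq U$, let $L_R=\operatorname{diag}(\theta)^{-1}(I-Q_R)$ and $M_R=(I+L_R)^{-1}$. The walk killed outside $R$ has semigroup $e^{-tL_R}$. The entry $M_R(x,y)$ is the probability that its first alarm rings at $y$, so it can only decrease when $R$ shrinks.

Write $\|f\|^2=\sum_{x\in R}\omega(x)f(x)^2$. On $R$ we have $\omega^\top L_R=\nu^\top(I-Q_R)\ge0$, and hence
$$\omega^\top e^{-tL_R}\le\omega^\top,\qquad\omega^\top M_R\le\omega^\top.\tag{2}$$
Both matrices are substochastic, so Cauchy–Schwarz and (2) show that they are contractions in $\|\cdot\|$.

**Lemma 3.1.** *Let $X_t$ be the walk killed outside $R$, and let functions on $R$ take the value 0 after killing. For every $f$,*
$$\sum_{x\in R}\omega(x)\,\mathbb E_x\sup_{t\le T}(f(X_t)-f(x))^2\le16T\|f\|\|L_Rf\|+18T^2\|L_Rf\|^2 .$$

*Proof.* Work in the $L^2$ space of the measure $\sum_x\omega(x)\Pr_x$. Let $a$ be the norm of $f(X_T)-f(X_0)$. By (2),
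$$a^2\le2\langle f,f-e^{-TL_R}f\rangle\le2T\|f\|\|L_Rf\|.$$
Also by (2), the norm $b$ of $\int_0^T|L_Rf|(X_t)\,dt$ is at most $T\|L_Rf\|$.

The process $f(X_t)-f(X_0)+\int_0^tL_Rf(X_u)\,du$ is a martingale. By Doob's inequality, its largest absolute value on $[0,T]$ has norm at most $2(a+b)$. The left side is therefore at most $(2a+3b)^2\le8a^2+18b^2$. ∎

### 3.2 Peeling off small cells

Algorithm 1 groups states by the signs of smooth random functions. It uses weights $\hat\omega$ with $\omega\le\hat\omega\le2\omega$, obtained from one solve.

**Algorithm 1: PEEL**$(U,\theta)$

1. Set $R\leftarrow U$. Repeat Steps 2–5 a total of $16h^3$ times.
2. Choose $j\in\{1,\dots,h\}$ uniformly. Draw vectors $g_1,\dots,g_\ell$ on $R$ with independent entries $g_i(y)\sim N(0,1/\hat\omega(y))$.
3. Compute each $f_i=M_R^jg_i$ with entrywise error at most $\Lambda^{-3}$.
4. Group $R$ by the sign pattern of the $\ell$ computed values. Record the groups of size at most $m/r$ as one family.
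5. For each cell $C$ of this family, compute $M_C^2\mathbf 1$ within $p/2$. Delete from $R$ every state whose estimate is at least $3p/2$.
6. Return $R$ and the list $\mathcal Q$ of recorded families.

**Theorem 3.2.** *Algorithm 1 takes expected time $mh^{O(1)}$ and has the following properties.*

*(i) Every $x\in U\setminus R$ lies in a cell of $\mathcal Q$ such that, starting at $x$, two alarms ring before the walk leaves that cell with probability at least $p$.*

*(ii) With probability at least $1-e^{-h^2}$, the operator $M_R^h$ has at most $8r^3$ singular values above $1/2$ in the norm $\|\cdot\|$.*

*Proof.* The time bound follows from Theorem 2.3, and (i) follows from Step 5. For (ii), define
$$\Phi_j=\mathbb E\|M_R^jg_1\|^2=\sum_{x,y\in R}\omega(x)M_R^j(x,y)^2/\hat\omega(y).$$
These numbers are nonincreasing in $j$, cannot increase when $R$ shrinks, and satisfy $\Phi_0\le2^h$. The squared Hilbert–Schmidt norm of $M_R^h$ is at most $2\Phi_h$, so it suffices to reach $\Phi_h\le r^3$.

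Suppose that $\Phi_h>r^3$. Then some $j\in\{1,\dots,h\}$ has $\Phi_{j-1}\le2\Phi_j$, and Step 2 chooses it with probability $1/h$. Condition on this choice and put $\Phi=\Phi_j>r^3$.

Let $\sigma(x)^2=\mathbb Ef_1(x)^2$, and give $x$ the *mass* $\omega(x)\sigma(x)^2$. The total mass is $\Phi$. Put $\psi(x)=\min_i|f_i(x)|$. Call $x$ *clear* if $\psi(x)\ge\sigma(x)/(16\ell)$ and $\psi(x)>2\Lambda^{-3}$. A clear state has correctly computed signs and mass at most $256\ell^2\omega(x)\psi(x)^2$. We bound the expected mass of three kinds of states.

*States that are not clear.* A standard Gaussian lies in $(-u,u)$ with probability at most $u$. So the first condition fails with probability at most $1/16$. The states that fail only the second condition have total mass at most $(32\ell\Lambda^{-3})^2\sum_x\omega(x)\le1$. The expected mass is thus at most $\Phi/8$.

*Clear states from which the walk leaves its group by time $T$ with probability above $1/2$.* Leaving the group changes some $f_i$ by at least $\psi(x)/2$. For such a state,
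$$\psi(x)^2/8\le\sum_i\mathbb E_x\sup_{t\le T}(f_i(X_t)-f_i(x))^2 .$$
Since $L_Rf_i=M_R^{j-1}g_i-f_i$, we have $\|f_i\|\le\|M_R^{j-1}g_i\|$ and $\|L_Rf_i\|\le2\|M_R^{j-1}g_i\|$. The bound of Lemma 3.1 for $f_i$ therefore has expectation at most $104T\Phi_{j-1}\le208T\Phi$. The expected mass is at most $256\ell^2\cdot8\ell\cdot208T\Phi\le\Phi/16$.

*Clear states in groups of size above $m/r$.* There are fewer than $r$ such groups. For each of the $2^\ell=r^2$ sign patterns $z$, let $Y_z=\|(\min_iz_if_i)_+\|$. Then $\sum_zY_z^2=\|\psi\|^2\le\|f_1\|^2$, so symmetry gives $\mathbb EY_z^2\le\Phi/r^2$.

Because $M_R$ is a contraction and $\hat\omega\ge\omega$, each $Y_z$ is a 1-Lipschitz function of the underlying standard Gaussian vector. The Gaussian Poincaré inequality gives $\operatorname{Var}Y_z\le1$. Using $Y_z^2\le2(\mathbb EY_z)^2+2(Y_z-\mathbb EY_z)^2$, we obtain
$$\mathbb E\sum_{z\text{ large}}Y_z^2\le2\Phi/r+2r^2\le4\Phi/r.$$
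The expected mass is at most $1024\ell^2\Phi/r\le\Phi/16$, since $r\ge2^{30}$.

Every other state lies in a cell and stays there until time $T$ with probability at least $1/2$. Independently, two alarms ring by time $T$ with probability at least $T^2/4$. Its entry of $M_C^2\mathbf 1$ is thus at least $2p$, and Step 5 deletes it.

The surviving mass has expectation at most $\Phi/4$ and bounds the new $\Phi_j$ from above. So, while $\Phi_h>r^3$, each iteration halves some $\Phi_j>1$ with probability at least $1/(2h)$. At most $h^2$ such halvings are possible. A Chernoff bound over the $16h^3$ iterations proves (ii). ∎

### 3.3 A table for the remainder

Let $K_{R,\cdot}$ consist of the rows of $K$ indexed by $R$, and put $J=M_R^BK_{R,\cdot}$. Then $J(x,o)$ is the probability that the walk from $x$ hears $B$ alarms before leaving $R$ and eventually has outcome $o$.

**Lemma 3.3.** *Suppose the conclusion of Theorem 3.2(ii) holds. In expected time $mr^6h^{O(1)}$ we can build a table that, with probability at least $1-2\Lambda^{-5}$, gives every prefix sum of every row of $J$ within $\Lambda^{-9}$. Reading one prefix sum takes time $O(r^3h)$.*

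*Proof.* Write $M_R^h=M'+M''$, with $\operatorname{rank}M'\le8r^3$ and $\|M''\|\le1/2$. For $b=40h$,
$$M_R^B-(M'')^b=\sum_{i<b}M_R^{hi}M'(M'')^{b-1-i}.$$
Hence $J=J_0+J_1$, where $J_0$ has rank at most $k=\min\{8r^3b,|O|\}$ and $J_1=(M'')^bK_{R,\cdot}$. By (1), the ordinary spectral norm satisfies $\|J_1\|_2\le2^{-b}\cdot\sqrt{2\Lambda^2}\cdot\Lambda\le2\Lambda^{-38}$.

We apply the Gaussian range finder of [6]. Draw a standard Gaussian $|O|\times k$ matrix $\Omega$. By Theorem 2.3, compute $Y=J\Omega+\Xi$ with $\|\Xi\|_2\le\Lambda^{-30}$. Let $X$ be an orthonormal basis of the range of $Y$.

For the analysis, let $V$ have $k$ orthonormal columns whose span contains the rows of $J_0$. Then $Z=V^\top\Omega$ is a square standard Gaussian matrix, and each row norm of $Z^{-1}$ is distributed as $1/|N(0,1)|$. With probability at least $1-2\Lambda^{-5}$, both $\|Z^{-1}\|_2$ and $\|\Omega\|_2$ are at most $\Lambda^7$. Since
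$$YZ^{-1}V^\top=J_0+(J_1\Omega+\Xi)Z^{-1}V^\top,$$
we then have $\|J-XX^\top J\|_2\le\Lambda^{-20}$.

Compute $X^\top J$ with entrywise error $\Lambda^{-20}$ by transposed solves. Store $X$ and the row prefix sums of $X^\top J$. A prefix sum of $J$ is then approximated by an inner product of length at most $k$. The construction uses $O(kB)$ solves and $O(mk^2)$ other operations. ∎

## 4 SAMPLING INDEPENDENT OUTCOMES

**Challenge and high-level idea.** A walker can cross a cell by one recursive call, and it can finish by a table lookup after $B$ alarms in $R$. The difficulty is that it may alternate between cells and $R$ many times. We address this by choosing the clock to measure *simulation work*. Then either the new cells save a definite fraction of the work, or most of the work starts at states where a lookup attempt is rarely interrupted.

### 4.1 Sweeps

A step is *internal* to a family if both endpoints lie in the same cell of that family. A *stage* runs the walk up to and including its first non-internal step. Given a list $\mathcal P=(\mathcal P_0,\dots,\mathcal P_{N-1})$ of families with $\mathcal P_0=\emptyset$, a *sweep* performs one stage for each family, in order. Sweeps ignore alarms.

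Fix a trajectory $x_0,x_1,\dots$, killed outside $U$. Map each index $u$ to the index at which a stage begun at $u$ ends, or to $\infty$ if the walker is dead by then. This map is nondecreasing and exceeds $u$. The corresponding map $F$ for a sweep is a composition of such maps, so it has the same two properties. Successive sweeps start at $t_0=0$ and $t_{i+1}=F(t_i)$.

Let $\kappa(x)$ be the expected number of sweeps starting at $x$ in the reference experiment, and let $\Psi=\sum_{x\in U}\kappa(x)$. Then $1\le\kappa\le\nu$ and $\Psi\le\Lambda^2$. We choose a clock with
$$\lambda\kappa\le\omega\le2\lambda\kappa,\tag{3}$$
which implies (1) and $\theta\le1$. Given $R\subseteq U$, define two quantities for the walk from $x$ killed outside $U$:

- $\mathrm{fail}(x)$ is the probability that it visits $U\setminus R$ before its $B$-th alarm;
- $\mathrm{cost}(x)$ is the expected number of sweeps it starts before its $B$-th alarm.

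To compute these quantities, enlarge the state by the current stage and, where needed, the number of alarms so far. Each of $\nu$, $\kappa$, fail and cost is then an expected count in a $(\gamma/2)$-absorbing chain of size $O(mNB)$. Theorem 2.3 computes them to any inverse-polynomial accuracy. In particular, it yields a clock satisfying (3).

### 4.2 Building the index

**Algorithm 2: BUILD**

1. Set $U\leftarrow S$ and $\mathcal P\leftarrow(\emptyset)$. Repeat Steps 2–5 while $U\ne\emptyset$.
2. Choose $\theta$ satisfying (3), and let $(R,\mathcal Q)\leftarrow$ PEEL$(U,\theta)$.
3. Compute $D\subseteq U$ containing every state with $\mathrm{fail}\le\delta/2$ and $\mathrm{cost}\le16B/\lambda$, and only states with $\mathrm{fail}\le\delta$ and $\mathrm{cost}\le32B/\lambda$.
4. Estimate $\kappa(D)/\Psi$ within $1/8$. If the estimate is below $5/8$, append $\mathcal Q$ to $\mathcal P$.
5. Otherwise create a new *level* that stores $(U,R,\theta,\mathcal P)$, and assign the states of $D$ to it. Build its table by Lemma 3.3, and recursively index its children. Set $U\leftarrow U\setminus D$.

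A level has one *child* for each cell $C$ of $\mathcal P$ that meets $R$. The child is the chain on $C\cap R$ that runs until the first alarm or until the walk leaves $C\cap R$. Its outcome records the location of the alarm, the state entered, or the parent's outcome.

A child is $\gamma$-absorbing. It adds one alarm transition per state, so its size is at most $2m/r$. A chain with $m<r$ has no cells and hence no children. Note also that $D\subseteq R$, because fail equals 1 on $U\setminus R$.

**Lemma 4.1.** *Creating a level reduces $\Psi$ to at most $\Psi/2$. Appending $\mathcal Q$ reduces it to at most $(1-2\lambda)\Psi$.*

*Proof.* If a level is created, then $\kappa(D)\ge\Psi/2$. Shrinking $U$ only removes or truncates trajectories, so $\kappa$ does not increase on $U\setminus D$. This proves the first claim.

Now suppose that $\mathcal Q$ is appended, so $\kappa(U\setminus D)\ge\Psi/4$. Let $v(x)$ be the probability that the walk from $x$ stays within a single cell of $\mathcal Q$ until its first alarm. Put $\Gamma=\sum_x\kappa(x)v(x)$.

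*Step 1: few states are costly.* Consider an alarm of the reference experiment that rings at index $u\in[t_i,t_{i+1})$. Restart the sweeps there, and count those begun before $B$ further alarms. Monotonicity gives $F^k(u)\ge t_{i+k}$. So the count is at most one plus the number of original sweeps begun between this alarm and the $B$-th later one, or the death of the walker.

Each original sweep is counted for at most $B$ alarms. Summing over alarms and using the strong Markov property,
$$\lambda\sum_x\kappa(x)\,\mathrm{cost}(x)\le\sum_x\omega(x)\,\mathrm{cost}(x)\le\sum_x\omega(x)+B\Psi\le2B\Psi .$$
The states with $\mathrm{cost}>16B/\lambda$ thus have $\kappa$-weight at most $\Psi/8$. Hence the states with $\mathrm{fail}>\delta/2$ have weight at least $\Psi/8$, and
$$\sum_x\kappa(x)\,\mathrm{fail}(x)\ge\delta\Psi/16.\tag{4}$$

*Step 2: $\Gamma$ is large.* Let $e(x)$ be the probability of visiting $U\setminus R$ before the first alarm. After such a visit, Theorem 3.2(i) shows that, with probability at least $p$, the walk stays in one cell through its first two alarms. Thus $p\,e\le M_Uv$. Also $\mathrm{fail}\le\sum_{i<B}M_U^ie$. By (2),
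$$\omega^\top\mathrm{fail}\le(B/p)\,\omega^\top v.$$
Together with (3) and (4), this gives $\Gamma\ge p\delta\Psi/(32B)=8\lambda\Psi$.

*Step 3: many sweeps lie inside new cells.* Call sweep $i$ *marked* if $t_{i+2}<\infty$ and $x_{t_i},\dots,x_{t_{i+2}}$ all lie in one cell of $\mathcal Q$. Suppose the walk stays in one such cell from $t_i$ until its next alarm. Then either sweep $i$ is marked, or an alarm rings during sweep $i$ or $i+1$. Each alarm accounts for at most two indices $i$. So the expected number of marked sweeps is at least
$$\Gamma-2\sum_x\omega(x)\ge4\lambda\Psi .$$

*Step 4: marked sweeps give savings.* Let $F'$ be the sweep map after appending $\mathcal Q$, and let $I_i=[t_i,t_{i+1})$. If a new sweep starts at $u\in I_i$, then $F'(u)\ge F(u)\ge t_{i+1}$. Each $I_i$ therefore contains at most one new start.

Suppose in addition that $i$ is marked. The stage for the family containing the marking cell begins at an index at least $t_{i+1}$, so it ends after $t_{i+2}$. Then $I_{i+1}$ contains no new start.

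Thus, for every marked $i$, one of $I_i$ and $I_{i+1}$ has no new start. Each such interval serves at most two marks. The expected number of sweeps falls by at least $2\lambda\Psi$. ∎

We have $1\le\Psi\le\Lambda^2$ while $U\ne\emptyset$. So there are at most $3h$ levels and $O(h/\lambda)$ rounds, and $N=h^{O(1)}$. These bounds always hold, because Lemma 4.1 does not use Theorem 3.2(ii).

### 4.3 Drawing a sample

Call the index *valid* if every table in the recursion has the accuracy stated in Lemma 3.3.

**Algorithm 3: SAMPLE**$(x)$

1. Let $(U,R,\theta,\mathcal P)$ be the level of $x$.
2. Simulate sweeps from $x$ until the walk reaches an outcome, enters a state outside $R$, or hears its $B$-th alarm. Inside a cell of the current family, call SAMPLE on that child. Elsewhere, simulate one event directly. After an alarm, resume the same stage.
3. If an outcome was reached, return it.
4. If a state $y\notin R$ was entered, set $x\leftarrow y$ and go to Step 1.
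5. Otherwise discard the current position, and return an outcome drawn in proportion to $J(x,\cdot)$.

We call one pass through these steps a *trial*. Step 5 uses the row of the state $x$ at which the trial began.

To implement Step 5, let $a_1\le\dots\le a_{|O|}=a$ be the true prefix sums of this row. Draw $\xi$ uniformly from $[0,1]$, and use binary search on the table to find the least $i$ with $a_i\ge\xi a$. A comparison is certainly correct if its computed sides differ by more than $2\Lambda^{-9}$. If they do not, compute the row exactly by Gaussian elimination and finish with the same $\xi$.

**Theorem 4.2.** *Consider a $\gamma$-absorbing chain of size $m_0$, with $\Lambda$ as in Section 2. Put $\Delta=\exp(O(\sqrt{\log m_0\log\log\Lambda}))\log^{O(1)}\Lambda$. Algorithm 2 takes expected time $m_0\Delta$ and produces a valid index with probability at least $1-1/\Lambda$.*

*Given a valid index, SAMPLE$(x)$ has law exactly $K(x,\cdot)$ and takes expected time $\Delta$, for every state $x$. This also holds conditionally on all earlier calls.*

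*Proof.* **Termination.** A trial enters $U\setminus R$ with probability at most $\delta$. Otherwise it either returns or moves outside $U$, to a state of an earlier level. There are at most $3h$ levels, so any $3h$ consecutive trials end the call with probability at least $1-3h\delta=1/2$. The expected number of trials is at most $6h$.

**Correctness.** By induction on size, the children are exact, so Step 2 follows the true walk. Let $A(x,o)$ and $A'(x,y)$ be the probabilities that the trial ends in Step 3 at $o$ and in Step 4 at $y$. The strong Markov property gives
$$K(x,o)=A(x,o)+\sum_yA'(x,y)K(y,o)+J(x,o).$$
Step 5 is reached with probability $(M_R^B\mathbf 1)(x)=a$, and then returns $o$ with probability $J(x,o)/a$. The output law therefore satisfies the same equation. Termination implies $(A')^k\to0$, so the solution is unique. Calls use fresh randomness and do not change the index, which proves the conditional statement.

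**Query time.** In Step 5, exact computation is needed only if $|a_i-\xi a|\le4\Lambda^{-9}$ for some $i$. Per trial, this has probability at most $a\cdot8m\Lambda^{-9}/a\le8\Lambda^{-8}$. Its cost $O(m^3+Bm^2)$ thus contributes $O(1)$ in expectation.

A trial makes at most $N\cdot32B/\lambda+B=h^{O(1)}$ child calls and direct events in expectation. A direct event takes $O(h)$ time, by binary search in stored cumulative transition probabilities. The worst expected query time $q(m)$ therefore satisfies
$$q(m)\le h^{O(1)}\big(r^3+q(2m/r)\big).$$
The recursion depth is $d\le\log m_0/\log(r/2)$. Hence $q(m_0)\le r^3h^{O(d+1)}\le\Delta$, by the choice of $r$.

**Construction time.** A chain of size $m$ needs expected time $mr^6h^{O(1)}$ apart from recursion. Its children have total size at most $3h\cdot N\cdot2m=mh^{O(1)}$. All chains together have size $m_0h^{O(d)}$, so the total time is at most $m_0\Delta$.

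**Validity.** For large $\Lambda$ there are at most $m_0h^{O(d)}\le\Lambda^2$ chains. Each runs PEEL $h^{O(1)}$ times and builds at most $3h$ tables. The probability of any failure is at most $\Lambda^2(h^{O(1)}e^{-h^2}+6h\Lambda^{-5})\le1/\Lambda$. ∎

## 5 SINGLE SOURCE PPR QUERY

From here on, $m$ is again the number of edges of $G$. We take $\Lambda=cm/(\alpha p_f)$ for a large constant $c$.

### 5.1 Existing solutions

Table 1 lists the closest bounds. Every earlier method in it that is insensitive to $\alpha$ either reads the whole graph per query or has a degree factor in its error. Storing enough forests or walks to answer a query by counting takes space about $n/(\epsilon^2\mu)$, however quickly they are sampled.

**Table 1: Single source queries, omitting logarithmic factors. The error is shown for $\pi=\pi(s,t)\ge\mu$.**

| Method | Graphs | Index time | Query time | Error |
|---|---|---|---|---|
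| Monte Carlo [7] | directed | none | $1/(\alpha\epsilon^2\mu)$ | $\epsilon\pi$ |
| Stored walks [7] | directed | $n/(\alpha\epsilon^2\mu)$ | $1/(\epsilon^2\mu)$ | $\epsilon\pi$ |
| Forest index [1], for $\mu=1/n$ and $m=O(n\log n)$ | undirected | $\tau$ | $n/\alpha$ | $\epsilon d_t\pi$ |
| Global solver [2, 3] | directed | none | $m$ | $\epsilon\pi$ |
| Local solver [5] | undirected | none | $(\epsilon\mu)^{-1-o(1)}$ | $\epsilon\mu d_t$ |
| **Theorem 5.1** | directed | $m\Delta$ | $\Delta/(\epsilon^2\mu)$ | $\epsilon\pi$ |

### 5.2 Our solution

Index the chain $Q=(1-\alpha)P$, $H=\alpha I$. For a source $s$, draw $W=\lceil3\ln(2n/p_f)/(\epsilon^2\mu)\rceil$ samples and report their frequencies.

**Theorem 5.1.** *For every weighted directed graph and $\alpha\in(0,1)$, the index takes expected time $m\Delta$ to build and is valid with probability at least $1-p_f$. Given a valid index, each single source query takes expected time $\Delta/(\epsilon^2\mu)$. With probability at least $1-p_f$, all its estimates are accurate.*

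*Proof.* Let $\bar X$ be the average of $W$ independent Bernoulli variables of mean $q$. For any $u\ge q$, Chernoff's inequality gives
$$\Pr(|\bar X-q|>\epsilon u)\le2e^{-\epsilon^2Wu/3}.\tag{5}$$
By Theorem 4.2, this applies with $q=\pi(s,t)$ and $u=\max\{q,\mu\}$. Take a union bound over $t$. Logarithmic factors in the running time are absorbed in $\Delta$. ∎

For constant $\epsilon<1$, $\alpha\le1/2$ and $\mu\ge1/n$, the query time is optimal up to the factor $\Delta$. Indeed, a source pointing to $\lfloor1/(2\mu)\rfloor$ nodes, each having only a loop, forces that many nonzero estimates.

Calling SAMPLE once per node also gives a vector with the same marginals as the roots in [1, Theorem 3.6]. Its coordinates are independent, and the total expected time is $m\Delta$.

## 6 SINGLE TARGET PPR QUERY

### 6.1 Existing solutions

Let $\rho_t=\sum_v\pi(v,t)$, whose average over $t$ is 1. For constant $\epsilon$, randomized backward search [8] takes time proportional to $\rho_t/\mu$, up to logarithms and a factor polynomial in $1/\alpha$. The forest method [1, Theorem 6.1] pays $\tau$ for each forest, in addition to a backward push.

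### 6.2 The proposed algorithm

We index a time reversal of the walk.

**Theorem 6.1.** *For every weighted directed graph and $\alpha\in(0,1)$, an index can be built in expected time $m\Delta$ that is valid with probability at least $1-p_f$. Given a valid index, the query for target $t$ takes expected time $\Delta\,(1+\rho_t/(\epsilon^2\mu))$. With probability at least $1-p_f$, all its estimates are accurate.*

*Proof.* Let $Q=(1-\alpha)P$. Solve $y^\top(I-Q)=2\cdot\mathbf 1^\top$ approximately, so that $c^\top:=y^\top(I-Q)$ has entries in $[1,3]$. Then $1\le y_u\le3n/\alpha$ and $\alpha y_t=\sum_vc_v\pi(v,t)\le3\rho_t$. Define
$$Q^*(u,v)=y_vQ(v,u)/y_u,\qquad H^*=\operatorname{diag}(c_u/y_u).$$
This is an $\alpha/(3n)$-absorbing chain of size $m+n$. Since $Q^*=\operatorname{diag}(y)^{-1}Q^\top\operatorname{diag}(y)$, its outcome kernel is exactly
$$K^*(t,v)=\frac{c_v\,\pi(v,t)}{\alpha y_t}.$$
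Index this chain by Theorem 4.2. Draw $W=\lceil3\alpha y_t\ln(2n/p_f)/(\epsilon^2\mu)\rceil$ samples from $t$, and multiply the frequency of $v$ by $\alpha y_t/c_v$. Apply (5) with $u=\max\{K^*(t,v),\mu/(\alpha y_t)\}$. As $c_v\ge1$, a union bound over $v$ gives the stated accuracy. ∎

## 7 RELATED WORK

**PageRank computation.** FORA [9] and SpeedPPR [10] combine push operations with independent walks, and both depend polynomially on $1/\alpha$. For constant $\alpha$ and no index, tight or nearly tight bounds are given by Jiang et al. [11] and by Bertram and Jensen [12]. Biswas, Pyne and Rubinfeld [13] study local access to long walks without a global index, with bounds that depend on the spectral gap.

**Spanning trees and shortcutting.** The sampler of [1] extends Wilson's algorithm [14]. Nearly linear approximate samplers are known for undirected spanning trees [15] and, very recently, for arborescences of Eulerian multigraphs [16]. Paths in a tree merge, so these results do not directly give independent end-nodes. Jumping to the exit of a region is an idea of Kelner and Mądry [17], developed further by Schild [18].

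**Sources of the techniques.** The dichotomy between low threshold rank and small sets that trap a walk is due to Arora, Barak and Steurer [19] for undirected graphs. Random rounding of spectral embeddings into disjoint sets appears in [20, 21]. Lemma 3.1 is a standard martingale estimate, related to the Markov type inequalities of [22]. Discarding the position in favor of a known conditional law is in the spirit of Nummelin's regeneration [23]. What we add is the non-reversible decomposition, the clock tied to simulation work, and the resulting sampler.

## 8 CONCLUSION

When $1/\alpha$ is polynomially bounded, almost-linear preprocessing suffices, with high probability, to draw exact and independent PPR samples in subpolynomial expected time on any weighted directed graph. This removes the degree factor and the polynomial dependence on $1/\alpha$ from the query guarantees of [1]. It remains open whether the overhead $\Delta$ can be made polylogarithmic.
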